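\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{properties}{Properties}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the Optimal Expressive Power of ReLU DNNs for Finite Elements on Tetrahedral and Delaunay Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact representation of linear finite element functions by fully connected ReLU deep neural networks (DNNs), without assuming that the mesh is shape regular. We first prove that networks of width $\OO(N)$ and depth $\OO(L)$ represent every finite element function on every tetrahedral mesh of $[0,1]^3$ with $N^2L$ elements, provided that $L\ge N^\varepsilon$ for a fixed $\varepsilon>0$. This parameter count is optimal. At constant depth, width $\OO(P^{1/2+\varepsilon})$ suffices for $P$ elements. We then treat weighted Delaunay meshes in any dimension. For every width $\OO(N)$, the depth needed is $\OO(P/N^2)$ plus a term polylogarithmic in $P$ and in the degeneracy of the mesh. The proofs reduce exact representation to point location. Combined with bit extraction, they also show that ReLU DNNs square the convergence rates of anisotropic finite elements on these meshes, up to logarithmic factors.
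\end{abstract}

\section{Introduction and motivation}\label{sec:intro}

ReLU deep neural networks (DNNs) and linear finite elements both produce continuous piecewise linear (CPwL) functions, so it is natural to compare them parameter for parameter. A fully connected network with $L$ hidden layers of $N$ neurons has about $N^2L$ parameters but only $NL$ neurons. To compete with a finite element space, it must therefore serve about $N$ elements with each neuron. In one dimension this is possible.

\begin{theorem}[Theorem 3.2 of \cite{he2023}]
Every CPwL function on $[0,1]$ with at most $N^2L$ segments is a ReLU DNN with $L+1$ hidden layers of width $6N+4$.
\end{theorem}

The extension to several variables is left open in \cite[Sections 1.1 and 6]{he2023}. For finite elements it reads as follows.

\begin{question}\label{que:NL}
Is every linear finite element function on a mesh of $[0,1]^d$ with $N^2L$ simplices exactly a ReLU DNN of width $\OO(N)$ and depth $\OO(L)$?
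\end{question}

Its extreme case deserves a separate statement.

\begin{question}\label{que:const}
Do constant depth and about $\sqrt P$ neurons suffice for a mesh with $P$ simplices?
\end{question}

Two difficulties are absent in one dimension. First, a network with far fewer than $P$ neurons cannot inspect every simplex, so it has to search for the one containing its input. The long, thin tetrahedra of an anisotropic mesh can wind around each other and admit no consistent ordering. Second, a search makes discontinuous decisions, whereas the result must be exact everywhere, even at a vertex shared by a large fraction of the simplices.

In this paper, we answer Question~\ref{que:NL} affirmatively in dimension three whenever $L\ge N^\varepsilon$, for any fixed $\varepsilon>0$. Nothing is assumed about the mesh: its vertices are arbitrary real points, and its angles and valences are unrestricted. More generally, we show that for \emph{every} $N\ge1$, width $\OO(N)$ and depth $\OO(P/N^2+D)$ suffice, with $D$ given below. Here $1/\kappa$ is essentially the smallest altitude of a simplex, $\mu$ is the margin in the Delaunay condition, and $c$ depends only on $d$.

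\begin{center}
\begin{tabular}{llll}
\hline
Dimension & Mesh & $D$ & Result\\
\hline
$d=3$ & arbitrary & $P^\varepsilon$ & Theorem~\ref{thm:3d}\\
$d=3$ & arbitrary & $\log^c(P\kappa)$ & Theorem~\ref{thm:3d}\\
any $d$ & weighted Delaunay & $\log^c(P\kappa/\mu)$ & Theorem~\ref{thm:del}\\
any $d$ & arbitrary & $\sqrt P\,\log^c(P\kappa)$ & Theorem~\ref{thm:any}\\
\hline
\end{tabular}
\end{center}

The number of parameters is $\OO(P)$ as long as $N\le\sqrt{P/D}$. If $\kappa$ and $1/\mu$ are polynomial in $P$, the second and third rows thus cover all widths up to $\sqrt P$, apart from a polylogarithmic factor. We also answer Question~\ref{que:const} with width $\OO(P^{1/2+\varepsilon})$, for these Delaunay meshes and for all tetrahedral meshes.

We do not settle Question~\ref{que:NL} completely. At the smallest depths we lose a factor $P^\varepsilon$. For general meshes in dimension $d\ge4$, we obtain $\OO(P)$ parameters only up to widths of about $P^{1/4}$. As in \cite{he2023}, the weights are unrestricted real numbers.

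The paper is organized as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:exact} reduces exact representation to point location. Sections~\ref{sec:3d} and~\ref{sec:anyd} treat three and arbitrarily many dimensions, respectively. Section~\ref{sec:opt} proves optimality, Section~\ref{sec:approx} gives an approximation result, and Section~\ref{sec:concl} concludes.

\subsection{Related work}

\paragraph{Exact representation}
Univariate results with a dense weight matrix appear in \cite{shen2019,daubechies2022,he2023}. For uniform meshes in $d$ dimensions, constant width and depth $\OO(P)$ suffice \cite{yarotsky2018}. Unstructured meshes are treated in \cite{he2020,longo2023,calegari2025}, and general planar CPwL functions in \cite{zanotti2025}. The best of these constructions have $\OO(P)$ \emph{nonzero} weights. However, they also use on the order of $P$ neurons, which amounts to about $NP$ parameters in a fully connected network of width $N$. The representation in \cite{jin2024} has two hidden layers, but is exact only away from the mesh skeleton.

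\paragraph{Bit extraction and trifling regions}
Bit extraction originates in \cite{bartlett1998}. It underlies the optimal rates for classical smoothness classes \cite{yarotsky2018,lu2021,siegel2023,nagler2026} and the simulation of wide networks by narrow ones \cite{vardi2022}. We also use the idea from \cite{lu2021,siegel2023} of taking a median of shifted copies to remove the thin regions where a network fails. By itself this gives only an approximation. Exactness comes from Lemma~\ref{lem:peel} below.

\paragraph{Point location}
Section~\ref{sec:3d} builds on the space sweep of Preparata and Tamassia \cite{pt1992} and the interlaced spanning trees of Goodrich and Tamassia \cite{gt1998}, with an offline contraction in the spirit of \cite{eppstein1994}. Their data structures would consult the real coordinates of the mesh polylogarithmically many times in succession, and each time would cost us $P$ parameters. We reduce this to a bounded number of batches, and serve each batch at the price of one access, as with batch codes \cite{ikos2004}. Section~\ref{sec:anyd} adapts the hierarchies of Macbeath regions of \cite{afm2017,am2018}. Our bound on their size is related to the link between Hilbert volume and flags in \cite{vw2021}. For general meshes we use the jump-and-walk method \cite{msz1999}.

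\section{Notation and preliminary}\label{sec:notation}

Throughout, $\Omega=[0,1]^d$ with $d\ge2$, and $\sigma(t)=\max\{0,t\}$. Logarithms are to base $2$. Constants $C$, and those implicit in $\OO(\cdot)$, depend only on $d$ and $\varepsilon$. Exponents $c$ depend only on $d$. Both may change from line to line.

\begin{notation}
We first describe meshes.
\begin{itemize}
\item A \emph{mesh} $\T$ is a subdivision of $\Omega$ into $P$ closed $d$-simplices, any two of which are disjoint or meet in a common face. A \emph{facet} is a face of dimension $d-1$. In sums, we identify a face with its set of vertices.
\item $V(\T)$ is the space of continuous functions that are affine on each simplex, and $b_v$ is the nodal basis function of the vertex $v$. The union of $V(\T)$ over all meshes with at most $P$ simplices is $\mathcal A_P^d$.
\item $\lambda_v^T$, $v\in T$, are the barycentric coordinates of $T$, regarded as affine functions on $\R^d$. We put $\kappa=\max\{2,\max_{T,v}|\nabla\lambda_v^T|\}$.
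\item $\T$ is \emph{weighted Delaunay with margin} $\mu\in(0,1]$ if there is a convex $F\in V(\T)$ with $|\nabla F|\le1$ whose gradient jumps by at least $\mu$ across each interior facet.
\end{itemize}
\end{notation}

An ordinary Delaunay mesh in which adjacent simplices have different circumspheres is weighted Delaunay: take a multiple of the interpolant of $|x|^2$. If its coordinates are fractions of $p$-bit integers, then $\log(\kappa/\mu)=\OO(p)$ by Cramer's rule.

\begin{notation}
We next describe networks. An integer $N\ge1$ is understood to be given.
\begin{itemize}
\item $\NN_N^L$ is the set of functions on $\Omega$ computed by ReLU DNNs with at most $L$ hidden layers and at most $N$ neurons in each.
\item A network has \emph{cost} $D$ if its width is $\OO(N)$ and its depth is $\OO(D)$.
\item A function on $\Omega$ has \emph{generic cost} $D$ if there is a finite set $\mathcal H$ of hyperplanes with the following property. For every $\gamma>0$, a network of cost $D$, with constants independent of $\gamma$, agrees with the function at all points at distance at least $\gamma$ from $\bigcup\mathcal H$.
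\end{itemize}
\end{notation}

\begin{notation}
Finally, we describe searches.
\begin{itemize}
\item A \emph{decision graph} is a finite directed graph in which each node carries a yes/no question about $x\in\Omega$ and has one outgoing arc for each answer. A terminal node also carries an output, and both its arcs are loops. The graph is \emph{linear} if all its questions are tests $\ell(x)>0$ with $\ell$ affine and nonconstant.
\item A \emph{search} consists of an outer decision graph with a start node, and a linear inner decision graph with Boolean outputs. Each outer question asks for the output of the inner graph started at a specified node. A single linear graph is a special case. The \emph{size} is the total number of nodes.
\end{itemize}
\end{notation}

\begin{properties}\label{pro:basic}
We use the following facts.
\begin{enumerate}
\item Since $t=\sigma(t)-\sigma(-t)$, numbers can be carried through layers. Costs add when networks are run one after another.
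\item For $A>0$ and $t\notin(0,1/A)$, we have $\mathbf 1[t>0]=\sigma(At)-\sigma(At-1)$. In particular, numbers from a finite set can be compared exactly.
\item For $e\in\{0,1\}$ and $|t|\le A$, we have $et=\sigma(t+A(e-1))-\sigma(-t+A(e-1))$.
\item Given a network $\Phi$, add an input $\rho\ge0$, carry it through all layers, and multiply every bias by $\rho$. The resulting network $\widehat\Phi$ satisfies $\widehat\Phi(\rho y,\rho)=\rho\,\Phi(y)$, also for $\rho=0$.
\item If $\lambda_v^T(x)\ge-a$ for all $v\in T$, where $a\ge0$, then $\dist(x,T)\le(d+1)\sqrt d\,a$. Indeed, $x=(1+s)x^+-sx^-$ with $x^\pm\in T$ and $0\le s\le(d+1)a$.
\end{enumerate}
\end{properties}

\section{From point location to exact representation}\label{sec:exact}

In this section, we first show how a network carries out a search. We then prove that finding a nearby simplex for generic inputs is enough to represent $V(\T)$ exactly.

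\subsection{Tables, programs, and searches}

The first lemma is a form of the row-and-column construction in \cite{shen2019,he2023}.

\begin{lemma}\label{lem:table}
Let $\ell_0,\dots,\ell_{S-1}$ be affine functions. There is a network of cost $1+S/N^2$ that maps $(i,x)\in\mathbb Z\times\Omega$ to $\ell_i(x)$ if $0\le i<S$, and to $0$ otherwise.
\end{lemma}

\begin{proof}
Suppose first that $S=N^2$. Compute $e_a=\mathbf 1[aN\le i<(a+1)N]$ for $0\le a<N$. Next compute the products $e_ax$ and the indicators $e'_b=\mathbf 1[i-N\sum_a ae_a=b]$ for $0\le b<N$. Each $t_b=\sum_a e_a\ell_{aN+b}(x)$ is linear in the quantities $e_a$ and $e_ax$, and the required output is $\sum_b e'_bt_b$. By Properties~\ref{pro:basic}, this has cost $1$. In general, pad the list with zeros, split it into blocks of length $N^2$, process the blocks in turn, and add the results.
\end{proof}

A \emph{program} has an input $x\in\Omega$, a memory of $M$ bits, and a fixed sequence of instructions. Each instruction overwrites a fixed memory bit with one of the following:
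\begin{enumerate}
\item[(I1)] a Boolean function of two fixed memory bits;
\item[(I2)] a fixed binary digit, among the first $M$, of a coordinate of $x$;
\item[(I3)] entry $i$ of a fixed table of $S$ bits;
\item[(I4)] the bit $\mathbf 1[\ell_i(x)>0]$, for a fixed list of $S$ nonconstant affine functions.
\end{enumerate}
The address $i$ is read from fixed memory positions, and an address out of range gives $0$. Tables and lists may vary between instructions. The output is an integer in fixed memory positions.

\begin{lemma}\label{lem:program}
Charge $M$ for each instruction, with an additional $\sqrt S/N$ for type \textup{(I3)} and $S/N^2$ for type \textup{(I4)}. The output of a program has generic cost equal to the total charge. The initial memory may be supplied as an integer input.
\end{lemma}

\begin{proof}
Store the memory as the integer $w=\sum_{j<M}w_j2^j$. By repeatedly comparing with the highest power of two and subtracting, $\OO(M)$ layers of constant width produce all the bits in turn. Meanwhile they can accumulate any bounded number of fixed linear combinations of the bits. This allows us to read addresses, to overwrite a bit, and to perform (I1). The same procedure applied to a coordinate of $x$ performs (I2), away from the multiples of $2^{-M}$. Lemma~\ref{lem:table} and Property 2 give (I4), away from the hyperplanes $\ell_i=0$.

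For (I3), let $m$ be a power of two comparable to $1+\sqrt S/N$, and pack the table into words of $m$ bits. Read the quotient and remainder of $i$ modulo $m$ from memory. Fetch the word by Lemma~\ref{lem:table}, produce its bits in turn, and keep the one whose position equals the remainder. The additional cost is $1+S/(mN^2)+m=\OO(1+\sqrt S/N)$.
\end{proof}

Thus bits are much cheaper to look up than real numbers. To exploit this, fix an integer $p\ge1$ and an offset $\xi\in(0,1)^d$, and consider the grid
\[
\Gamma_p=\big\{2^{-p}(m+\xi):m\in\{0,\dots,2^p-1\}^d\big\}.
\]
Let $x^\circ$ denote the point of $\Gamma_p$ in the same dyadic cube of side $2^{-p}$ as $x$.

\begin{lemma}\label{lem:grid}
Consider a search of size at most $S$ with outputs in $\{0,\dots,S\}$. Suppose that it is applied to $x^\circ$ and always ends within $R$ steps, inner and outer steps counted together. Then its output, as a function of $x$, has generic cost
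\[
R\,(p+\log S)^c\,(1+\sqrt S/N).
\]
The start node may be supplied as an integer input.
\end{lemma}

\begin{proof}
Given a linear test, consider the inequalities in $a\in\R^{d+1}$ that require $a\cdot(m,1)\ge1$ at the grid points passing the test, and $a\cdot(m,1)\le0$ at the others. They are feasible and have full column rank, so their solution set has a vertex. By Cramer's rule, the test is therefore equivalent on $\Gamma_p$ to a test in $m$ with integer coefficients of $\OO(p)$ bits.

Store these coefficients and the description of the graphs in $\OO(p+\log S)$ tables of $S$ bits. A program reads $m$ by (I2) and keeps the current outer and inner nodes. One step consists of reading their table entries and doing integer arithmetic. This takes $(p+\log S)^c$ instructions of types (I1) and (I3), and as many bits of reusable memory. Now apply Lemma~\ref{lem:program}.
\end{proof}

\subsection{Exactness on the whole domain}

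\begin{lemma}\label{lem:shift}
Let $\mathcal H$ be a finite set of hyperplanes and let $\eta>0$. There are $\gamma>0$ and affine maps $x\mapsto x^{(j)}$ of $\Omega$ into itself, $j=1,\dots,2d+1$, such that for each $x\in\Omega$ we have $|x-x^{(j)}|\le\eta$, and at most $d$ of the points $x^{(j)}$ are within $\gamma$ of $\bigcup\mathcal H$.
\end{lemma}

\begin{proof}
Put $x^{(j)}=(1-\theta)x+\theta u_j$, with $u_j\in\Omega$ and $\theta>0$ small. Take distinct indices $j_0,\dots,j_d$ and hyperplanes $\{\ell_i=0\}\in\mathcal H$, $i=0,\dots,d$, possibly repeated. Fix $\alpha\ne0$ with $\sum_i\alpha_i\nabla\ell_i=0$. Then
\[
\sum_i\alpha_i\ell_i(x^{(j_i)})=\sum_i\alpha_i\ell_i(\theta u_{j_i})
\]
is independent of $x$ and is a nonconstant affine function of $(u_j)_j$. Choose the $u_j$ so that these finitely many numbers are all nonzero. Then the $d+1$ values $\ell_i(x^{(j_i)})$ are never simultaneously small.
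\end{proof}

Let $\Lambda=(d+1)\sqrt d\,\kappa$, so that $\sum_{v\in T}|\lambda_v^T|\le\Lambda$ on $\Omega$ for all $T$. Define
\[
\delta_k=\frac{\big(8(d+1)\Lambda^3\big)^{-k}}{d+1},\qquad
\Omega_k=\{x\in\Omega: b_v(x)\ge\delta_k\text{ for at least }k+1\text{ vertices }v\}.
\]
Then $\Omega_0=\Omega$ and $\Omega_{d+1}=\emptyset$. The next lemma subtracts from $x$ a part lying in a $k$-face. However close $x$ is to that face, the remainder, once rescaled, keeps a fixed distance from all $k$-faces.

\begin{lemma}\label{lem:peel}
Let $\tau$ be a $k$-face of $T\in\T$. Let $x\in\Omega$, not necessarily in $T$, satisfy $b_w(x)\ge\delta_k/2$ for all $w\in\tau$. Put
\begin{equation}\label{eq:peel}
a_w=\sigma\Big(\lambda_w^T(x)-2\Lambda^2\sum_{u\in T\setminus\tau}|\lambda_u^T(x)|\Big),\qquad w\in\tau.
\end{equation}
Then there are $\rho\ge0$ and $y\in\Omega$, with $y\in\Omega_{k+1}$ unless $\rho=0$, such that
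\begin{equation}\label{eq:split}
f(x)=\sum_{w\in\tau}a_wf(w)+\rho f(y)\qquad\text{for all }f\in V(\T).
\end{equation}
In particular, $(\rho y,\rho)=(x,1)-\sum_{w\in\tau}a_w(w,1)$.
\end{lemma}

\begin{proof}
Let $T'$ be a simplex containing $x$. Since $b_w(x)>0$ for $w\in\tau$, it has $\tau$ as a face. Put $r=\sum_{v\in T'\setminus\tau}b_v(x)$ and $n=\sum_{u\in T\setminus\tau}|\lambda_u^T(x)|$. The identity $\lambda_u^T(x)=\sum_{v\in T'}b_v(x)\lambda_u^T(v)$ gives
\[
n\le\Lambda r,\qquad |\lambda_w^T(x)-b_w(x)|\le\Lambda r\quad(w\in\tau).
\]
Exchanging the roles of $T$ and $T'$ gives
\[
r=\sum_{u\in T\setminus\tau}\lambda_u^T(x)\sum_{v\in T'\setminus\tau}\lambda_v^{T'}(u)\le\Lambda n.
\]
Hence the argument of $\sigma$ in \eqref{eq:peel} lies between $b_w(x)-3\Lambda^3r$ and $b_w(x)-r$. Consequently $s_w=b_w(x)-a_w$ satisfies
\[
\delta_kr/2\le\min\{b_w(x),r\}\le s_w\le3\Lambda^3r\qquad(w\in\tau).
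\]
Put $s_v=b_v(x)$ for $v\in T'\setminus\tau$, and let $\rho=\sum_{v\in T'}s_v\le4(d+1)\Lambda^3r$.

If $r=0$, all $s_v$ vanish and \eqref{eq:split} holds with $\rho=0$. Otherwise put $y=\rho^{-1}\sum_{v\in T'}s_vv\in T'$. Then \eqref{eq:split} holds because $f$ is affine on $T'$. Some $v\in T'\setminus\tau$ has $s_v\ge r/d\ge\delta_kr/2$. Thus $k+2$ barycentric coordinates of $y$ are at least $\delta_kr/(2\rho)\ge\delta_{k+1}$.
\end{proof}

From now on, let $\eta=\delta_d/(12\kappa)$, so that $\log(1/\eta)=\OO(\log\kappa)$. A \emph{locator} is a function that assigns to each $x\in\Omega$, outside finitely many hyperplanes, the index of a simplex within distance $\eta$ of $x$.

\begin{theorem}\label{thm:exact}
If $\T$ has a locator of generic cost $D$, then every $f\in V(\T)$ is represented exactly on $\Omega$ by a network of cost $D+1+P/N^2$.
\end{theorem}

\begin{proof}
After adding a constant, we may assume $f\ge0$. By downward induction we construct networks $\Phi_k$ that agree with $f$ on $\Omega_k$, starting from $\Phi_{d+1}=0$.

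\paragraph{Choice of a face}
For a point $x'$, let $T$ be the simplex given by the locator. Let $\tau$ consist of the $k+1$ vertices of $T$ with the largest values $\lambda_v^T(x')$. By Lemma~\ref{lem:table} and a bounded number of comparisons, the index of $(T,\tau)$ has generic cost $D+1+P/N^2$.

Suppose that $x\in\Omega_k$ and $|x-x'|\le\eta$. Choose $x''\in T$ with $|x'-x''|\le\eta$. All $b_v$ and $\lambda_v^T$ are $\kappa$-Lipschitz. At least $k+1$ vertices satisfy $b_v(x'')\ge\delta_k-2\kappa\eta>0$, and they must belong to $T$. For $w\in\tau$ we therefore have $\lambda_w^T(x')\ge\delta_k-3\kappa\eta$. Passing back through $x''$ gives $b_w(x)\ge\delta_k-6\kappa\eta\ge\delta_k/2$. So Lemma~\ref{lem:peel} applies to $x$.

\paragraph{Evaluation}
Let $\alpha\ge0$ be one of the numbers $1$, $f(w)$, or a coordinate of $w$. Then
\[
\alpha a_w=\sigma\Big(\alpha\lambda_w^T(x)-2\Lambda^2\sum_{u\in T\setminus\tau}|\alpha\lambda_u^T(x)|\Big).
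\]
Lemma~\ref{lem:table} obtains the affine functions in this formula from the index of $(T,\tau)$. We can thus compute $\sum_wa_wf(w)$ and $(\rho y,\rho)$ at cost $1+P/N^2$. By Property 4 and \eqref{eq:split},
\[
\sum_{w\in\tau}a_wf(w)+\widehat\Phi_{k+1}(\rho y,\rho)=f(x).
\]
No division by $\rho$ is needed.

\paragraph{Construction of $\Phi_k$}
Apply Lemma~\ref{lem:shift} to the exceptional hyperplanes of the first step. Perform both steps for each $x'=x^{(j)}$. For $x\in\Omega_k$, at least $d+1$ of the $2d+1$ results equal $f(x)$. Let $\Phi_k$ be their median, which is a fixed expression in maxima and minima.

The induction has $d+1$ stages. Each multiplies the width by a constant and adds $\OO(D+1+P/N^2)$ layers. The network $\Phi_0$ proves the theorem.
\end{proof}

\section{Expressive power of ReLU DNNs on tetrahedral meshes}\label{sec:3d}

In this section $d=3$. We first build a search whose inner and outer runs are both short, and then turn it into a network.

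\subsection{A search in the planar sections}

\begin{proposition}\label{prop:3d}
Let $\Delta\ge2$ be an integer and $J=\lfloor\log_\Delta(4P)\rfloor+1$. There is a search of size $\OO(P\Delta J\log P)$ whose tests involve only $\OO(P)$ distinct affine functions, with the following property. At each point of $\Omega$ outside $\OO(P)$ planes, it returns the tetrahedron containing the point, and the outer run and each inner run it invokes take $\OO(J^2\log P)$ steps.
\end{proposition}

\begin{proof}
Choose affine coordinates $(x,y,z)$ in which the vertices have distinct heights $z$ and no triangle of the mesh is parallel to the $y$-axis. Left and right refer to $x$, and above and below refer to $y$. The vertex heights determine $n\le4P$ consecutive open intervals, which we call the \emph{times} $t=1,\dots,n$.

We use three kinds of planes: the planes $z=\text{const}$ through the vertices, the planes of the triangles, and the planes through the mesh edges parallel to the $y$-axis. Let $q$ lie on none of them.

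\paragraph{Two trees in each section}
The plane $z=q_z$ cuts the mesh in a subdivision of a convex polygon. Its cells have three or four sides. Its vertices, edges and cells come from mesh edges, triangles and tetrahedra. One test decides whether a given section vertex is to the right of $q$, and one test decides whether $q$ is above the line of a given section edge.

Since the cells are convex, each section vertex $w$ except the leftmost has an edge going to the left. Choose one and call it $g(w)$, preferring an edge on the boundary of the polygon. As $w$ slides along its mesh edge, the directions of the section edges at $w$ do not change. We can therefore choose the same triangle for $g(w)$ at all times.

The chosen edges form a spanning tree. The tree path $\pi(w)$ from $w$ to the leftmost vertex always moves left. By planar duality, the other edges form a spanning tree of the dual graph. Exactly one boundary edge is not chosen, namely one of the two at the rightmost vertex, so the outer face is a leaf. Removing it leaves the \emph{dual tree} on the cells, which has degree at most four.

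Cut each triangle at the height of its middle vertex into two \emph{pieces}. A piece is present during an interval of times. During this interval it gives a section edge whose endpoints lie on fixed mesh edges, and which is either always chosen or never chosen.

\paragraph{Levels}
For $0\le j\le J$, divide the positive integers into consecutive \emph{blocks} of length $\Delta^j$. A piece is \emph{stable} in a block if it is present at all times of the block. It is \emph{marked} in a block if it is stable there but not in the parent block. No piece is stable in a block of length $\Delta^J>n$.

For each $j$, a piece is marked in at most $2\Delta$ blocks of length $\Delta^j$, because the parent must contain an end of its interval. So there are $\OO(P\Delta J)$ pairs $(g,I)$ with $g$ marked in $I$. Let $I_0\subset\dots\subset I_J$ be the blocks containing the time of $q$. Each edge of the section is marked in exactly one $I_j$, and we call $j\in\{0,\dots,J-1\}$ its \emph{level}. Given the piece, a binary search on $q_z$ finds this block with $\OO(\Delta J)$ nodes and $\OO(\log P)$ steps.

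\paragraph{The inner graph}
Given a section vertex $w$, we decide whether $\pi(w)$ passes below $q$. If $w$ is to the left of $q$, it does not. Otherwise, call an edge of $\pi(w)$ \emph{reached} if its right endpoint is to the right of $q$. The reached edges form an initial part of the path. It suffices to find the last one and compare $q$ with it. Note that the piece $g(u)$ leaving any vertex $u$ is found by one test on $q_z$.

For a chosen piece $g$ marked in $I$, let $\pi_I(g)$ be the longest tree path that starts with $g$ and consists of pieces stable in $I$. It is the same at all times of $I$. With $(g,I)$ we store the final vertex of this path and, for each $i$, the $2^i$-th piece after $g$ on it that is marked in $I$, if there is one.

We start at $g(w)$ and proceed in stages. A stage begins at a reached edge $g$ by finding its block $I=I_j$. Let $u$ be the final vertex of $\pi_I(g)$.
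\begin{enumerate}
\item If $u$ is to the right of $q$, move to $g(u)$. This edge is reached and has level less than $j$.
\item Otherwise all remaining reached edges lie on $\pi_I(g)$, and so have level at least $j$. Try the stored jumps for decreasing $i$, taking each one that lands on a reached edge. This leads to the last reached edge of level $j$. If its left endpoint is to the left of $q$, stop. If not, move to the next edge. All reached edges from there on have level greater than $j$.
\end{enumerate}
There are at most $J$ stages of the second kind, and fewer than $J$ consecutive stages of the first kind. Each stage takes $\OO(\log P)$ steps. Each pair $(g,I)$ needs $\OO(\log P)$ nodes, so the inner graph has the stated size and run length.

\paragraph{Sides of a dual edge}
Let $g$ be an interior edge that is not chosen, with left endpoint $u$ and right endpoint $w$. The sum $Z=g+\pi(u)+\pi(w)$ modulo $2$ is a simple cycle. Removing $g$ from the dual tree separates the cells inside $Z$ from those outside. Since $w$ is the rightmost point of $Z$, the inside is the side of $g$ facing $g(w)$. This side depends only on the piece $g$.

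The point $q$ is inside $Z$ exactly when an odd number of $g$, $\pi(u)$, $\pi(w)$ pass below it. We add nodes to the inner graph for the individual tests. A bounded number of inner runs then tells us on which side of $g$ the cell of $q$ lies in the dual tree.

\paragraph{The outer graph}
For a block $I$, join the tetrahedra by the dual edges stable in $I$. This gives a forest whose edges belong to the dual tree at every time of $I$. Let $U_j$ be the component containing the tetrahedron of $q$ in the forest of $I_j$. Then $U_0$ is the whole dual tree, which is identified by a binary search on $q_z$, and $U_J$ is the tetrahedron we want. The component $U_{j+1}$ is obtained from $U_j$ by deleting the edges marked in $I_j$.

A tree of degree at most four with $m\ge1$ marked edges has an edge whose removal leaves at most $3m/4$ marked edges in each part. Otherwise, direct every edge toward a part with more than $3m/4$. At a sink, each branch, including its connecting edge, would have fewer than $m/4$ marked edges, which is impossible.

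Split $U_j$ recursively at such edges, asking each time on which side $q$ lies. After $\OO(\log P)$ questions no marked edge remains, and $U_{j+1}$ is determined. If $U_j$ has $m$ marked edges, this decision tree has $\OO(m\log P)$ nodes. Link each leaf to the decision tree of $(I_{j+1},U_{j+1})$, skipping components without marked edges, or to the terminal node of $U_J$. Summing over all blocks and components gives size $\OO(P\Delta J\log P)$. An outer run has $\OO(J\log P)$ steps.
\end{proof}

\subsection{From the search to networks of arbitrary width}

We can now prove our main theorem.

\begin{theorem}\label{thm:3d}
Let $\varepsilon>0$, and let $\T$ be any mesh of $[0,1]^3$ with $P$ tetrahedra. For every $N\ge1$,
\[
V(\T)\subset\NN_{CN}^{\,C(P/N^2+D)},\qquad D=\min\{P^\varepsilon,\ \log^c(P\kappa)\}.
\]
Moreover, $V(\T)\subset\NN_{CP^{1/2+\varepsilon}}^{\,C}$. The constant $C$ depends only on $\varepsilon$.
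\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact}, it suffices to construct locators. We use the inequality
\begin{equation}\label{eq:amgm}
E\,(1+\sqrt P/N)\le P/N^2+2E^2\qquad(E\ge1).
\end{equation}

\paragraph{The bound $D=\log^c(P\kappa)$}
Take $\Delta=2$ in Proposition~\ref{prop:3d}. Choose $p=\OO(\log\kappa)$ with $\sqrt3\,2^{-p}\le\eta$, and an offset $\xi$ for which $\Gamma_p$ avoids the exceptional planes. The tetrahedron containing $x^\circ$ is a locator. The claim follows from Lemma~\ref{lem:grid} and \eqref{eq:amgm}.

\paragraph{A bounded number of batches}
For the other claims, fix a small $\delta>0$, depending only on $\varepsilon$. Put $k=\lceil\delta\log P\rceil$ and $\Delta=K=2^k$. Then $J=\OO(1)$, the search has size $S=\OO(PK\log P)$, and its runs take $\OO(k)$ steps.

Advance the outer graph by $k$ steps at a time. To do so, list the fewer than $K$ nodes reachable from the current node in fewer than $k$ steps, and perform their inner runs simultaneously. Advance these inner runs by $k$ steps at a time in the same way. Each such advance needs a \emph{batch} of at most $K^2$ tests, all of which are known before any of them is performed. Inner runs are stopped after the number of steps allowed by Proposition~\ref{prop:3d}. This can only affect answers that the outer run does not use. The whole search needs $\OO(1)$ batches.

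\paragraph{The bound $D=P^\varepsilon$}
The batches depend only on the signs of $\OO(P)$ affine functions on $\R^3$. So only $\OO(P^3)$ different batches can occur. Color the affine functions independently and uniformly with $K^4$ colors. The probability that a given batch contains $r$ distinct functions of one color is at most
\[
K^{2r}K^{-4(r-1)}=K^{4-2r}.
\]
Since $K\ge\max\{2,P^\delta\}$, there are a constant $r$ and a coloring such that every batch contains fewer than $r$ distinct functions of each color.

A program can now serve a batch by going through the colors. For each color it picks out the requested functions and uses $r$ instructions of type (I4), whose list contains only the functions of that color. Over all colors and batches, the lengths of these lists add up to $\OO(P)$.

The two graphs, the colors, and the positions in the lists are stored in bit tables of length $\OO(S)$. All remaining work is Boolean computation on $\OO(K^2)$ indices. Thus the memory and the number of instructions are $\OO((K\log P)^c)$, with $c$ independent of $\delta$. By Lemma~\ref{lem:program}, the generic cost is
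\[
P/N^2+(K\log P)^c(1+\sqrt P/N).
\]
By \eqref{eq:amgm}, this is $\OO(P/N^2+P^\varepsilon)$ when $\delta$ is small enough.

\paragraph{Constant depth}
For each string of at most $k$ answers, tabulate the node to which it leads from each node. Lemma~\ref{lem:table} evaluates such a table in constant depth and width $\OO(\sqrt S)$. It does the same for the test of an inner node, the inner start node of an outer node, and the output of a terminal node.

Run $\OO(K^2)$ such networks in parallel to perform a batch. For each run, exactly one string of length $k$ agrees with the answers obtained. Agreement is a conjunction of bits and takes one neuron, and Property 3 then selects the new node. The resulting locator has constant depth and width $\OO(K^2\sqrt S)=\OO(P^{1/2+\varepsilon})$. Apply Theorem~\ref{thm:exact} with $N=\lceil P^{1/2+\varepsilon}\rceil$.
\end{proof}

In the form of Question~\ref{que:NL}, the theorem reads as follows.

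\begin{corollary}\label{cor:3d}
For every $\varepsilon>0$ there is a constant $C$ such that
\[
\mathcal A^3_{N^2L}\subset\NN_{CN}^{CL}\quad\text{if }L\ge N^\varepsilon,
\qquad
\mathcal A^3_{N^{2-\varepsilon}L}\subset\NN_{CN}^{CL}\quad\text{for all }N,L\ge1.
\]
\end{corollary}

\begin{proof}
If $L\ge N^\varepsilon$ and $P\le N^2L$, then $P^{\varepsilon/(2+\varepsilon)}\le L$, which gives the first inclusion. The second follows from the first when $L\ge N^{\varepsilon/2}$. Otherwise $P\le N^{2-\varepsilon/2}$, and the constant-depth statement applies.
\end{proof}

\section{Expressive power of ReLU DNNs in any dimension}\label{sec:anyd}

The previous section relied on planar duality. In higher dimensions we replace it by convexity for weighted Delaunay meshes, and by sampling for general meshes.

\subsection{Weighted Delaunay meshes}

Let $F$ be the convex function of a weighted Delaunay mesh, and let $\ell_T$ be its affine piece on $T$. We extend it to $\R^d$ as $F=\max_T\ell_T$, which is $1$-Lipschitz. For $0<h\le1$ define
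\[
B(x,h)=\{u\in\R^d:|u|\le1,\ F(x+u)+F(x-u)-2F(x)\le h\}.
\]
This is a symmetric convex body containing the ball of radius $h/2$. By convexity, $\frac12B(x,h)\subset B(x,h/2)\subset B(x,h)$. The first part of the next lemma is the usual overlap property of Macbeath regions.

\begin{lemma}\label{lem:mac}
Let $\theta=1/(136d)$.
\begin{enumerate}
\item If $x'\in x+\frac18B(x,h)$, then $B(x,h)\subset4B(x',h)$ and $B(x',h)\subset4B(x,h)$.
\item If $X\subset\Omega$ and the sets $x+\theta B(x,h)$, $x\in X$, are pairwise disjoint, then $|X|=\OO(P\log^{d+1}(2/h))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, assume at first only that $x'\in x+\frac12B(x,h)$. Subtract from $F$ a supporting affine function at $x$. The difference lies in $[0,h]$ on $x+B(x,h)$. For $u\in\frac12B(x,h)$, both points $x'\pm u$ lie in this set, so $F(x'+u)+F(x'-u)-2F(x')\le2h$. By convexity $u/2\in B(x',h)$, which is the first inclusion. Under the stated hypothesis it gives $x\in x'+\frac12B(x',h)$, and the second inclusion follows by symmetry.

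For the second part, put $\alpha=1/(4(d+1)\sqrt d)$. Classify the points of a simplex $T$ by the integers $\lfloor\log_{1+\theta\alpha}(\lambda_v^T(x)+h)\rfloor$, $v\in T$. There are $\OO(\log^{d+1}(2/h))$ classes. Let $x,x'$ be in one class and let $u=(x'-x)/\theta$. Then
\[
|\nabla\lambda_v^T\cdot u|\le\alpha(\lambda_v^T(x)+h)\qquad(v\in T).
\]
Hence $|u|\le\alpha(d+2)\sqrt d\le1$ and $\lambda_v^T(x\pm u)\ge-\alpha h$. By Property 5, the points $x\pm u$ are within $h/4$ of $T$, so $F-\ell_T\le h/2$ at both. Thus $u\in B(x,h)$, that is, $x'\in x+\theta B(x,h)$. Each class therefore contains at most one point of $X$.
\end{proof}

\begin{proposition}\label{prop:del}
For every integer $m\ge1$, there is a linear decision graph of size $\OO(Pm^{d+2})$ that, for each $x\in\Omega$, returns within $\OO(m)$ steps a simplex $T$ with
\[
\dist(x,T)\le(d+1)\sqrt d\;2^{-m}\kappa/\mu.
\]
\end{proposition}

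\begin{proof}
For $j=0,\dots,m$ and $h=2^{-j}$, choose a maximal set $X_j\subset\Omega$ for which the sets $a+\theta B(a,h)$, $a\in X_j$, are pairwise disjoint.

\paragraph{Covering}
For $x\in\Omega$, the set $x+\theta B(x,h)$ meets some $a+\theta B(a,h)$ at a point $w$. Lemma~\ref{lem:mac} gives $B(x,h)\subset4B(w,h)\subset16B(a,h)$, so $x\in a+17\theta B(a,h)$.

Every symmetric convex body $B$ admits a parallelepiped $\Pi$ with $B\subset\Pi\subset dB$. Indeed, take $\Pi=\sum_i[-u_i,u_i]$, where $u_1,\dots,u_d\in B$ have maximal determinant. Since $17d\theta=1/8$, we obtain parallelepipeds $Q_{j,a}$ with
\[
a+17\theta B(a,h)\subset Q_{j,a}\subset a+\tfrac18B(a,h).
\]
For each $j$ they cover $\Omega$.

\paragraph{Bounded branching}
Suppose that $Q_{j,a}$ meets $Q_{j+1,a'}$. Applying Lemma~\ref{lem:mac} twice at a common point gives
\[
\tfrac1{32}B(a,h)\subset B(a',h/2)\subset16B(a,h).
\]
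The disjoint sets $a'+\theta B(a',h/2)$ thus lie in $a+3B(a,h)$, and each occupies a fixed fraction of its volume. So there are only $\OO(1)$ such $a'$. Also $|X_0|=\OO(1)$, because each $B(a,1)$ contains the ball of radius $1/2$.

\paragraph{The search}
For $j=0,\dots,m$ in turn, find a parallelepiped $Q_{j,a}$ containing $x$, among those meeting the previous one. Each level takes $\OO(1)$ tests, and Lemma~\ref{lem:mac} bounds the size. At level $m$, return a simplex $T$ containing $a$.

Since $\ell_T$ supports $F$ at $a$ and $x-a\in B(a,2^{-m})$, we have $F(x)-\ell_T(x)\le2^{-m}$. Suppose that $\lambda_v^T(x)<0$. As $x\in\Omega$, the facet opposite $v$ is interior. Let $T'$ be the simplex on its other side. Then
\[
2^{-m}\ge\ell_{T'}(x)-\ell_T(x)\ge\mu\,|\lambda_v^T(x)|/\kappa.
\]
Property 5 completes the proof.
\end{proof}

\begin{theorem}\label{thm:del}
Let $\T$ be a weighted Delaunay mesh of $[0,1]^d$ with $P$ simplices and margin $\mu$. For every $N\ge1$,
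\[
V(\T)\subset\NN_{CN}^{\,C(P/N^2+\log^c(P\kappa/\mu))}.
\]
If $\kappa/\mu\le P^A$, then also $V(\T)\subset\NN_{C'P^{1/2+\varepsilon}}^{\,C'}$, where $C'$ depends only on $d$, $\varepsilon$ and $A$.
\end{theorem}

\begin{proof}
Choose $m,p=\OO(\log(\kappa/\mu))$ so that both $|x-x^\circ|$ and the distance in Proposition~\ref{prop:del} are at most $\eta/2$. The search applied to $x^\circ$ is a locator. The first claim follows from Lemma~\ref{lem:grid}, \eqref{eq:amgm} and Theorem~\ref{thm:exact}.

If $\kappa/\mu\le P^A$, the search has size $\OO(P\log^{d+2}P)$ and takes $\OO(\log P)$ steps, with constants depending on $A$. The constant-depth construction in the proof of Theorem~\ref{thm:3d} then applies to it unchanged.
\end{proof}

\subsection{General meshes}

Without convexity we obtain a smaller range of widths, whose exponent is still independent of the dimension.

\begin{theorem}\label{thm:any}
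Let $\T$ be any mesh of $[0,1]^d$ with $P$ simplices. For every $N\ge1$,
\[
V(\T)\subset\NN_{CN}^{\,C(P/N^2+\sqrt P\log^c(P\kappa))}.
\]
\end{theorem}

\begin{proof}
We may assume $N\le\sqrt P$. Put $\beta=\log(P\kappa)$ and choose $p=\OO(\beta)$ with $\sqrt d\,2^{-p}\le\eta$. Choose the offset $\xi$, and then a point $o\in\Omega$, generically. Then neither $o$ nor a grid point lies on the hyperplane of a facet, and no segment $[o,x^\circ]$ meets a face of dimension $d-2$. We locate $x^\circ$ along this segment.

\paragraph{Walking}
Given a simplex that meets the segment, $\OO(1)$ linear tests decide whether it contains $x^\circ$ and, if not, through which facet the segment leaves it. Indeed, the segment crosses a facet $G$ exactly when $x^\circ$ lies beyond $G$ in the cone with apex $o$ over $G$. This is a linear decision graph of size $\OO(P)$. By Lemma~\ref{lem:grid}, walking across up to $m$ facets has generic cost $m\beta^{c_0}\sqrt P/N$, for some $c_0=c_0(d)$.

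\paragraph{Jumping}
Sample $s=\lceil CP\beta/m\rceil$ facets independently and uniformly. For a segment crossing at least $m$ facets, the probability of missing the last $m$ is at most $\exp(-sm/((d+1)P))<1/|\Gamma_p|$. Fix a sample for which this happens at no grid point. Start the walk just behind the last sampled facet crossed, or at the simplex of $o$ if there is none. It then crosses at most $m$ facets.

Let $\psi_G$ be the affine function that is $0$ at $o$ and $1$ on $G$. Among the sampled facets crossed, the last has the smallest value $\psi_G(x^\circ)$. After computing $x^\circ$, examine the sample $N$ facets at a time. Find the best of each group by pairwise comparisons, and keep the best so far with its start node. All comparisons are exact, because $\Gamma_p$ is finite. The generic cost is $\beta^2+(1+s/N)\beta$.

With $m=\lceil\sqrt P/(N\beta^{c_0})\rceil$, the two costs add up to $\OO(P/N^2+\sqrt P\,\beta^{c_0+2})$. Theorem~\ref{thm:exact} finishes the proof.
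\end{proof}

\section{Optimality of the parameter count}\label{sec:opt}

In this section, a standard dimension count shows that the term $P/N^2$ cannot be reduced.

\begin{theorem}
If $V(\T)\subset\NN_N^L$, then $(d+3)N^2L$ is at least the number of vertices of $\T$. Consequently, for every $n\ge1$ there is a weighted Delaunay mesh with $P=d!\,n^d$ and $\kappa/\mu=\OO(n^2)$ that requires $N^2L\ge P/((d+3)\,d!)$.
\end{theorem}

\begin{proof}
Each of the finitely many architectures in $\NN_N^L$ has at most $(d+3)N^2L$ parameters. The map from the parameters to the values at the vertices is locally Lipschitz. If there were fewer parameters than vertices, its image would have measure zero, whereas $V(\T)$ realizes all nodal values.

For the second claim, cut $\Omega$ by the hyperplanes $x_i=k/n$ and $x_i-x_j=k/n$. This gives the Kuhn mesh, which has $(n+1)^d$ vertices and $\kappa=\OO(n)$. The sum of the distances to these $\OO(n)$ hyperplanes, divided by their number, is a suitable $F$ with $1/\mu=\OO(n)$.
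\end{proof}

\section{An approximation result based on bit extraction}\label{sec:approx}

It was anticipated in \cite{he2023} that a multivariate representation theorem could be combined with bit extraction. In this section we do so. Once the nodal values may be rounded, the term $P/N^2$ improves to its square root.

\begin{theorem}\label{thm:approx}
Let $\T$ be either a mesh of $[0,1]^3$, in which case we put $\mu=1$, or a weighted Delaunay mesh of $[0,1]^d$ with margin $\mu$. Let $f\in V(\T)$ satisfy $\|f\|_{L^\infty(\Omega)}\le1$. For all $N\ge1$ and $\beta\ge\log(P\kappa/\mu)$, there is a ReLU DNN $\widetilde f$ of width $CN$ and depth $C\beta^c(1+\sqrt P/N)$ with
\[
\|f-\widetilde f\|_{L^\infty(\Omega)}\le2^{-\beta}.
\]
\end{theorem}

\begin{proof}
The affine pieces $f_T$ of $f$ have coefficients $\OO(\kappa)$, and $f$ is $\OO(\kappa)$-Lipschitz. Choose $p=\OO(\beta)$ sufficiently large. Proposition~\ref{prop:3d} with $\Delta=2$, or Proposition~\ref{prop:del} with $m=\OO(\beta)$, gives a simplex $T$ within $2^{-p}$ of $x^\circ$.

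Extend the program of Lemma~\ref{lem:grid} as follows. Read the coefficients of $f_T$, rounded to multiples of $2^{-p}$, from $\OO(\beta)$ tables of $P$ bits. Then evaluate the rounded function at a corner of the dyadic cube of $x$. The result has generic cost $\beta^c(1+\sqrt P/N)$ and differs from $f(x)$ by $\OO(\kappa2^{-p})$.

Apply it at the $2d+1$ points of Lemma~\ref{lem:shift}, with shifts of size at most $2^{-p}$. For every $x\in\Omega$, a majority of the results are within $2^{-\beta}$ of $f(x)$. Hence so is their median.
\end{proof}

Suppose, for example, that a continuous function $u$ has finite element approximations with uniform error $\OO(P^{-\alpha})$ on such meshes, with $\kappa/\mu$ polynomial in $P$. The meshes may be adapted to $u$ and highly anisotropic. Take $\beta=\OO(\log(NL))$ and $P\approx(NL/\beta^c)^2$. Whenever $L\ge\beta^c$, networks of width $\OO(N)$ and depth $\OO(L)$ then approximate $u$ with error
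\[
\OO\big((N^2L^2)^{-\alpha}\log^{2c\alpha}(NL)\big),
\]
with constants that also depend on $\alpha$ and on the family of approximations. At bounded width, this squares the finite element rate in the number of parameters, up to logarithms. The function $u$ need not belong to any particular smoothness class.

\section{Conclusion}\label{sec:concl}

We have extended the $N^2L$ law for exact representation from the interval to all tetrahedral meshes, whenever $L\ge N^\varepsilon$. It also holds for weighted Delaunay meshes in every dimension, once the depth exceeds a polylogarithm of the size and degeneracy of the mesh. Shape regularity is not needed, and the parameter count is optimal.

Two parts of Question~\ref{que:NL} remain open. The first is whether the factor $P^\varepsilon$ can be removed at constant depth in three dimensions. The second concerns general meshes in dimension $d\ge4$, at widths between $P^{1/4}$ and $P^{1/2}$. By Theorem~\ref{thm:exact}, both reduce to finding cheaper locators, and so are questions about point location.

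\end{document}
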